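\documentclass[11pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\Real}{\mathbf{R}}
\newcommand{\Pinf}{\mathcal{P}^{\infty}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\let\div\relax
\DeclareMathOperator{\div}{div}
\DeclareMathOperator*{\minimize}{minimize}

\title{Partial time reversals in regularized optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Yasue problem has two known optimal control forms, because the entropy and its negative have the same slope in Wasserstein space. We ask which other potentials have this slope. On a closed manifold of dimension one or two we show that time can be reversed on an arbitrary set of Laplace eigenfunctions, by means of a multiplicative factorization of densities. This statement fails on every closed manifold of higher dimension. For a generic metric, these partial time reversals are the only analytic potentials with the slope of the entropy.
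\end{abstract}

\maketitle

\section{Introduction}
This paper asks in how many ways the Yasue problem can be written as an optimal control problem. Léger~\cite{leger} attached to every potential $V$ on a Riemannian manifold a controlled gradient flow, and showed that it is equivalent to a mechanical problem which involves $V$ only through $\abs{\nabla V}^2$. For the entropy $\calS$ on Wasserstein space these are the Schrödinger bridge problem and the Yasue problem. The forward and backward bridge problems are thus equivalent because $\calS$ and $-\calS$ both solve the eikonal equation $\abs{\nabla V}^2=\abs{\nabla\calS}^2$. Any further solution gives another reference dynamics with the same bridges.

It turns out that there are many. The simplest one on $\Real^d$ is
\[
V(\rho)=\int\rho\ln\rho\,dx-2\max_{\abs{a}<1}\int\rho\,\ln(1+a\cos x_1)\,dx .
\]
Our theorems concern closed manifolds. Split the nonconstant Laplace eigenfunctions into two orthogonal families, in any way. We prove that in dimension $d\le2$ every smooth positive density is, uniquely, a product of two smooth positive densities, one built from each family. This yields a solution whose gradient flow is the backward heat equation for one factor and the forward heat equation for the other. When $d\ge3$ some splittings always fail. Conversely, all analytic solutions arise in this way if the spectrum is nonresonant, and on any closed manifold this construction gives exactly those for which $\calS\pm V$ are convex. In particular, on a generic surface the analytic solutions, modulo constants, are in bijection with the subsets of the nonzero spectrum.

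The equivalence of the bridge and Yasue problems is discussed in~\cite{cgp,conforti}, and general potentials are studied in~\cite{leger,glr,legerli}. The classical way to change a diffusion without changing its bridges is a Doob transform. It gives nothing here: $\calS+\int U\rho$ has the slope of $\calS$ only if $e^{-U/2}$ is harmonic, hence constant. Theorems which recover a function from its slope assume convexity~\cite{bcd} or coercivity~\cite{ds}, whereas our potentials have a saddle at the uniform density. The closest precedents for the factorization come from spectral estimation~\cite{lm,gl,klr}. They treat the case where one family is \emph{finite}, and the threshold between dimensions two and three already appears there. Lemma~\ref{lem:finite} below is an adaptation of that theory. On a finite state space the factorization is the weighted central path of linear programming~\cite{megiddo}, and the accompanying decomposition of the entropy is of the kind studied in~\cite{cklms}. To our knowledge the smooth factorization for arbitrary infinite families, its link with the eikonal equation, and the classification are new.

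We construct the partial time reversals in Section~\ref{sec:reversals} and classify the solutions in Section~\ref{sec:classification}. The proofs are collected in Section~\ref{sec:proofs}.

\section{Background}
\subsection{Optimal control forms of the Yasue problem}
Let $X$ be a closed connected Riemannian manifold of dimension $d\ge1$. Integrals over $X$ refer to the volume measure, normalized to have mass one. We write $\Pinf$ for the set of smooth positive probability densities and $P_t=e^{t\Delta}$ for the heat semigroup. A subscript $\circ$, as in $L^2_\circ$ or $C^\infty_\circ$, indicates functions of mean zero. The entropy is $\calS(\rho)=\int\rho\ln\rho$. We take the diffusion coefficient equal to $1$; for a coefficient $\gamma$, multiply all potentials by $\gamma$.

For a potential $V$ with first variation $\delta V$, the control problem of~\cite{leger} is
\begin{equation}\label{eq:oc}\tag{oc}
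\begin{aligned}
&\minimize_{\rho,\,b} && \int_0^1\!\!\int\frac12\abs{b}^2\rho\,dx\,dt\\
&\text{subject to:} && \partial_t\rho+\div(\rho b)=\div\big(\rho\nabla\delta V(\rho)\big),\quad \rho_0=\mu,\ \rho_1=\nu .
\end{aligned}
\end{equation}
The choices $V=\pm\calS$ give the forward and backward Schrödinger bridge problems. The substitution $b=v+\nabla\delta V(\rho)$ turns the constraint into $\partial_t\rho+\div(\rho v)=0$. By the chain rule it turns the cost into
\[
\int_0^1\!\!\int\frac12\Big(\abs{v}^2+\abs{\nabla\delta V(\rho)}^2\Big)\rho\,dx\,dt+V(\nu)-V(\mu).
\]
The double integral is the Yasue action exactly when
\begin{equation}\label{eq:E}\tag{E}
\int\abs{\nabla\delta V(\rho)}^2\rho=\int\frac{\abs{\nabla\rho}^2}{\rho}\qquad\text{for all }\rho\in\Pinf .
\end{equation}

\subsection{Square roots of the Fisher information}
We study~\eqref{eq:E} in the following class, which only involves finitely many directions at a time.

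\begin{definition}
A function $V\colon\Pinf\to\Real$ is an \emph{analytic potential} if for every $\rho\in\Pinf$:
\begin{enumerate}[a)]
\item there is $\delta V(\rho)\in C^\infty_\circ$ with $\frac{d}{ds}\big|_{s=0}V(\rho+sh)=\int\delta V(\rho)\,h$ for all $h\in C^\infty_\circ$;
\item for all $h_1,\dots,h_m\in C^\infty_\circ$ and all $k$, the map $s\mapsto\delta V(\rho+\sum s_ih_i)$ is real-analytic near $0\in\Real^m$ with values in $C^k(X)$.
\end{enumerate}
A \emph{square root} is an analytic potential which solves~\eqref{eq:E} and has $V(1)=0$.
\end{definition}

In explicit formulas for $\delta V$ we omit the constant which makes the mean zero. Convexity always refers to linear interpolation of densities.

\section{Partial time reversals}\label{sec:reversals}
A finite-dimensional model suggests what to look for. Let $V(q)=\frac12\langle Aq,q\rangle$ on $\Real^n$, with $A$ symmetric positive definite, and let $E$ be an $A$-invariant subspace. If $q=\eta+\eta^*$ with $\eta\in E$ and $\eta^*\in E^\perp$, then $q\mapsto V(\eta^*)-V(\eta)$ has the same slope as $V$. Now $q=\eta+\eta^*$ is an instance of the relation $\partial_iV(q)=\partial_iV(\eta)+\partial_iV(\eta^*)$ satisfied by the geometric Hopf--Cole transformation of~\cite{leger}. For the entropy that relation reads $\rho=\eta\eta^*$.

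Call a closed subspace $E\subset L^2_\circ$ \emph{invariant} if it is spanned by eigenfunctions of $\Delta$. Its orthogonal complement $E^\perp$ in $L^2_\circ$ is then invariant too. The orthogonal projections $\Pi,\Pi^\perp$ onto $E,E^\perp$ commute with $\Delta$ and are bounded on every Sobolev space $H^k_\circ$. For $\eta\in1+E$, $\eta^*\in1+E^\perp$ and $t\ge0$ we have
\begin{equation}\label{eq:orth}
\int\eta^*P_t\eta=1,\qquad\int\nabla\eta\cdot\nabla\eta^*=0,\qquad\int\Delta\eta\,\Delta\eta^*=0,
\end{equation}
provided both functions lie in $L^2$, $H^1$ and $H^2$ respectively.

\begin{definition}
An \emph{$E$-factorization} of $\rho$ is a pair of continuous positive functions $(\eta,\eta^*)$ such that
\[
\rho=\eta\,\eta^*,\qquad\eta\in1+E,\qquad\eta^*\in1+E^\perp .
\]
The invariant subspace $E$ is \emph{admissible} if every $\rho\in\Pinf$ has an $E$-factorization with smooth factors.
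\end{definition}

There is at most one $E$-factorization. Indeed two of them satisfy
\begin{equation}\label{eq:unique}
\int\rho\Big(\frac{\eta_1}{\eta_2}+\frac{\eta_2}{\eta_1}-2\Big)=\int\eta_1\eta_2^*+\int\eta_2\eta_1^*-2=0,
\end{equation}
which forces $\eta_1=\eta_2$. Whenever the factorization exists we set
\[
V_E(\rho)=\int\rho\,\ln\frac{\eta^*}{\eta} .
\]
Thus $V_{\{0\}}=\calS$ and $V_{E^\perp}=-V_E$.

\begin{prop}\label{prop:VE}
Let $E$ be admissible.
\begin{enumerate}[a)]
\item $V_E$ is a square root, with $\delta V_E=\ln(\eta^*/\eta)$. Its Hessian at $\rho=1$ is $\Pi^\perp-\Pi$, so $V_E$ determines $E$.
\item Both $\calS-V_E$ and $\calS+V_E$ are convex, and
\[
V_E(\rho)=\calS(\rho)-2\max_{\sigma\in(1+E)\cap\Pinf}\int\rho\ln\sigma .
\]
\item A smooth path in $\Pinf$ solves $\partial_t\rho=\div(\rho\nabla\delta V_E(\rho))$ if and only if its factors solve $\partial_t\eta=-\Delta\eta$ and $\partial_t\eta^*=\Delta\eta^*$.
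\end{enumerate}
\end{prop}

In view of c) we call $V_E$ a \emph{partial time reversal}. The difficulty is to decide which subspaces are admissible. The projection $\Pi$ need not be bounded on any $L^p$ with $p\ne2$, and there is no maximum principle to keep the factors away from zero.

\begin{theorem}\label{th:factorization}
If $d\le2$, every invariant subspace is admissible. If $d\ge3$, no finite-dimensional invariant subspace containing a Morse function is admissible, and such subspaces exist on every $X$.
\end{theorem}

Both results are proved in Section~\ref{sec:proofs}. Here are two examples available in all dimensions.

\begin{example}
Let a compact group act on $X$ by isometries, and let $\bar\rho$ be the average of $\rho$ over the group. The space $E$ of group-invariant functions in $L^2_\circ$ is admissible, with $\eta=\bar\rho$ and $\eta^*=\rho/\bar\rho$. In this case $V_E(\rho)=\calS(\rho)-2\calS(\bar\rho)$.
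\end{example}

\begin{example}
The Euclidean setting of~\cite{leger} also has a continuum of solutions. Let $X=\Real/2\pi\mathbf{Z}$, let $p\colon\Real^d\to X$ be the first coordinate modulo $2\pi$, and let $E$ be any invariant subspace. If $\rho$ is a positive Schwartz density on $\Real^d$, its image under $p$ has a smooth $E$-factorization $(\eta,\eta^*)$ by Theorem~\ref{th:factorization}. Put $V(\rho)=\calS(\rho)-2\int\rho\ln(\eta\circ p)\,dx$. By Prop.~\ref{prop:VE}, its first variation along compactly supported perturbations is $\ln\rho-2\ln(\eta\circ p)$. An integration by parts gives
\[
\int_{\Real^d}\Big(\abs{\nabla\delta V}^2-\abs{\nabla\ln\rho}^2\Big)\rho\,dx=4\int_{\Real^d}\Big(\frac{\Delta\eta}{\eta}\circ p\Big)\rho\,dx=4\int_X\eta^*\Delta\eta=0 .
\]
The choice $E=\Real\cos x$ is the potential displayed in the introduction.
\end{example}

\section{Classification of the square roots}\label{sec:classification}
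\subsection{Main result}
Let $\lambda_1\le\lambda_2\le\cdots$ be the nonzero eigenvalues of $-\Delta$, repeated according to multiplicity. We say that $X$ is \emph{nonresonant} if this sequence is linearly independent over $\mathbf{Q}$. In particular the eigenvalues are then simple.

\begin{theorem}\label{th:classification}
Let $V$ be a square root, in any dimension. Assume that at least one of the following holds:
\begin{itemize}
\item $X$ is nonresonant;
\item $\calS+V$ and $\calS-V$ are convex.
\end{itemize}
Then $V=V_E$ for a unique admissible subspace $E$.
\end{theorem}

So on every circle and closed surface, $E\mapsto V_E$ is a bijection from the invariant subspaces onto the square roots with $\calS\pm V$ convex. For generic metrics no convexity is needed.

\begin{corollary}\label{cor:generic}
On a closed connected manifold of dimension $d\ge2$, the following holds for a residual set of smooth metrics.
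\begin{enumerate}[a)]
\item Every square root is a partial time reversal.
\item If $d=2$, the square roots are in bijection with the subsets of $\{\lambda_1,\lambda_2,\dots\}$.
\item If $d\ge3$, the entropy is the only square root whose Hessian at $\rho=1$ has finite index.
\end{enumerate}
\end{corollary}

\subsection{Role of the hypotheses}
Theorem~\ref{th:classification} is false if both alternatives are dropped.

\begin{example}
On $X=\Real/2\pi\mathbf{Z}$ let $E_\theta=\Real\cos(x-\theta)$. Then $V_{E_\theta}=\calS-2G(\theta,\cdot)$, where
\[
G(\theta,\rho)=\max_{\abs a<1}\int\rho\,\ln\big(1+a\cos(x-\theta)\big).
\]
The maximum is nondegenerate, so $G$ and the optimal $\eta=1+a\cos(x-\theta)$ are analytic in $(\theta,\rho)$. Freezing $a$ gives a function of $\theta$ which touches $G$ from below. Since $(\eta')^2\le\eta(2-\eta)\le2\eta$, we get
\[
\partial_\theta^2G\ge\int\rho\,(\ln\eta)''=\int\eta^*\eta''-\int\eta^*\frac{(\eta')^2}{\eta}\ge-2 .
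\]
Hence $G(\theta,\rho)+2\theta^2$ has a unique minimizer $\theta(\rho)\in\Real$, which is nondegenerate and therefore analytic in $\rho$. The potential
\[
V(\rho)=\calS(\rho)-2\min_{\theta\in\Real}\big(G(\theta,\rho)+2\theta^2\big)
\]
has the same first variation at $\rho$ as $V_{E_{\theta(\rho)}}$, so it is a square root.

As $\theta(1)=0$, the Hessian of $V$ at $1$ is that of $V_{E_0}$. If $V$ were a partial time reversal it would thus equal $V_{E_0}$, and $\theta(\rho)$ would vanish identically. But for $\rho=1+s\cos(x-\frac\pi4)$ we have $G=\frac{s^2}{4}\cos^2(\theta-\frac\pi4)+O(s^3)$, so $\partial_\theta G(0,\rho)\neq0$ for small $s\ne0$.
\end{example}

We leave two questions open. We do not classify solutions of~\eqref{eq:E} which are merely smooth. For $d\ge3$, we do not determine which subspaces of infinite dimension and codimension are admissible.

\section{Proofs}\label{sec:proofs}
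\subsection{Local factorization}
Given an $E$-factorization $(\eta,\eta^*)$, define $Lf=\eta^*\,\Pi f+\eta\,\Pi^\perp f$ for $f\in L^2_\circ$. Then $Lf$ has mean zero. Since $\int\Pi f\,\Pi^\perp f=0$, we have
\begin{equation}\label{eq:coercive}
\int\frac{(Lf)^2}{\eta\eta^*}=\int\frac{\eta^*}{\eta}(\Pi f)^2+\int\frac{\eta}{\eta^*}(\Pi^\perp f)^2 .
\end{equation}

\begin{lemma}\label{lem:local}
Let $E$ be invariant and let $k>d/2+1$ be an even integer. Suppose that $\rho_0$ has a smooth $E$-factorization. Then every $\rho$ near $\rho_0$ in $1+H^k_\circ$ has an $E$-factorization, whose factors depend analytically on $\rho$ in $H^k$. On this neighborhood $V_E$ is analytic, $\delta V_E=\ln(\eta^*/\eta)$, and the identity in~\eqref{eq:E} holds.
\end{lemma}

\begin{proof}
The map $f\mapsto(1+\Pi f)(1+\Pi^\perp f)$ is a continuous polynomial from $H^k_\circ$ to $1+H^k_\circ$. Its derivative at the given factorization is $L$. By~\eqref{eq:coercive}, $\norm f_{L^2}\le C\norm{Lf}_{L^2}$. Apply this to $\Delta^{k/2}f$. The projections commute with $\Delta$, so the commutator of $L$ and $\Delta^{k/2}$ is bounded from $H^{k-1}_\circ$ to $L^2$. Hence
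\[
\norm f_{H^k}\le C\norm{Lf}_{H^k}+C\norm f_{H^{k-1}} .
\]
Interpolation and the $L^2$ estimate give $\norm f_{H^k}\le C\norm{Lf}_{H^k}$.

This bound holds uniformly for the operators $(1-s)\,\mathrm{Id}+sL$ with $0\le s\le1$, because they correspond to the positive pairs $(1-s+s\eta,\,1-s+s\eta^*)$. By the method of continuity $L$ is an isomorphism of $H^k_\circ$. The analytic inverse function theorem now gives the factors, and they stay positive since $H^k\subset C^1$.

If $\rho$ varies in the direction $h$, the factors vary by some $\dot\eta\in E$ and $\dot\eta^*\in E^\perp$. The variation of $V_E$ is
\[
\int h\ln\frac{\eta^*}{\eta}+\int\eta\,\dot\eta^*-\int\eta^*\dot\eta=\int h\ln\frac{\eta^*}{\eta} .
\]
Finally, by~\eqref{eq:orth},
\[
\int\abs{\nabla\ln(\eta\eta^*)}^2\rho-\int\abs{\nabla\ln(\eta^*/\eta)}^2\rho=4\int\nabla\eta\cdot\nabla\eta^*=0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:VE}]
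Lemma~\ref{lem:local} applies at every $\rho_0\in\Pinf$ and for arbitrarily large $k$, so $V_E$ is a square root. At $\rho_0=1$ we have $L=\mathrm{Id}$, so $\delta V_E(1+sh)=s(\Pi^\perp-\Pi)h+O(s^2)$. This proves a).

For $\sigma\in(1+E)\cap\Pinf$, the inequality $\ln r\le r-1$ gives $\int\rho\ln(\sigma/\eta)\le\int\sigma\eta^*-1=0$. Thus $\calS-V_E=2\int\rho\ln\eta$ is twice the maximum in b). It is convex as a maximum of linear functionals. Exchanging $E$ and $E^\perp$ shows that $\calS+V_E$ is convex.

For c), note that $\div(\rho\nabla\delta V_E)=\eta\Delta\eta^*-\eta^*\Delta\eta=L(-\Delta\eta+\Delta\eta^*)$, while $\partial_t\rho=L(\partial_t\eta+\partial_t\eta^*)$. Since $L$ is injective, the claim follows by projecting onto $E$ and $E^\perp$.
\end{proof}

\subsection{Global factorization}
The criterion in the next lemma is Condition~3.1 of~\cite{klr}, transposed to our setting.

\begin{lemma}\label{lem:finite}
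A finite-dimensional invariant subspace $E$ is admissible if and only if $\int1/\sigma=\infty$ for every $\sigma\in1+E$ with $\min\sigma=0$.
\end{lemma}

\begin{proof}
Assume the condition and let $\rho\in\Pinf$. The set $\{\sigma\in1+E:\sigma\ge0\}$ is convex and compact, and $\sigma\mapsto\int\rho\ln\sigma$ is upper semicontinuous on it. Let $\eta$ be a maximizer. The maximum is nonnegative, so $\eta>0$ almost everywhere. Comparison with $(1-s)\eta+s$ gives, for $0<s\le\frac12$,
\[
\int\frac{\rho}{s}\,\ln\big(1+s(\eta^{-1}-1)\big)\le0 .
\]
The integrand is at least $-2\rho$, so Fatou's lemma yields $\int\rho/\eta\le1$. Therefore $\min\eta>0$. The first-order condition says that the smooth function $\eta^*=\rho/\eta$ is orthogonal to $E$. Testing against $\eta-1$ gives $\int\eta^*=1$, so $\eta^*\in1+E^\perp$.

Conversely, let $\sigma\in1+E$ satisfy $\min\sigma=0$ and $1/\sigma\in L^1$. As $\rho$ ranges over $\Pinf$, the linear forms $\varphi\mapsto\int\varphi\rho/\sigma$ fill a convex subset of the dual of $E$. If this subset missed $0$, some nonzero $\varphi\in E$ would satisfy $\int\varphi\rho/\sigma\ge0$ for all $\rho$. Then $\varphi\ge0$, which is impossible since $\varphi$ has mean zero.

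So for some $\rho\in\Pinf$ the integrable function $\sigma^*=\rho/\sigma$ annihilates $E$, and $\int\sigma^*=\int\sigma^*\sigma=1$. If this $\rho$ had an $E$-factorization, we would have $\int\eta\sigma^*=\int\sigma\eta^*=1$. The computation~\eqref{eq:unique} would give $\eta=\sigma$, contradicting $\min\eta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:factorization}]
Suppose $d\ge3$, and let the finite-dimensional space $E$ contain a Morse function $\varphi$. Then $\sigma=1-\varphi/\max\varphi$ is nonnegative and vanishes at finitely many nondegenerate minima. Hence $1/\sigma\in L^1$, and $E$ is not admissible. Such spaces exist because Morse functions form a nonempty $C^2$-open set and finite sums of eigenfunctions are dense in $C^\infty$.

Now let $d\le2$, let $E$ be any invariant subspace, and fix $\rho\in\Pinf$. Let $E_n$ be spanned by the eigenfunctions in $E$ with eigenvalue at most $n$. A smooth nonnegative function is $O(r^2)$ at distance $r$ from a zero, and $r^{-2}$ is not locally integrable. By Lemma~\ref{lem:finite}, $\rho$ has a smooth $E_n$-factorization $(\eta_n,\eta_n^*)$. Put $\psi=\sqrt\rho$ and write
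\[
\eta_n=c_n\,\psi\, e^{u_n},\qquad\eta_n^*=c_n^{-1}\psi\, e^{-u_n},\qquad\int u_n=0,\quad c_n>0 .
\]
We show that a subsequence converges in $C^\infty$. The constants below do not depend on $n$.

\medskip\noindent\emph{Step 1: a bound in $H^1$.} The second identity in~\eqref{eq:orth} reads
\begin{equation}\label{eq:H1}
\int\psi^2\abs{\nabla u_n}^2=\int\abs{\nabla\psi}^2 .
\end{equation}
After extraction, $u_n\to u$ weakly in $H^1$ and almost everywhere. Since $d\le2$, Trudinger's inequality~\cite{trudinger} bounds $\int e^{p\abs{u_n}}$ for every $p<\infty$. So $\psi e^{u_n}$ and $\psi e^{-u_n}$ converge in $L^2$ to $f=\psi e^u$ and $f^*=\psi e^{-u}$. The first identity in~\eqref{eq:orth} passes to the limit:
\begin{equation}\label{eq:limit}
\int f^*P_tf=1\qquad\text{for all }t\ge0 .
\end{equation}

\medskip\noindent\emph{Step 2: no energy is lost.} We deduce from~\eqref{eq:limit} that $u$ also satisfies~\eqref{eq:H1}. The functions $f,f^*$ belong to $W^{1,1}$, and
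\[
e^{-u}\nabla f=\nabla\psi+\psi\nabla u\in L^2,\qquad e^{u}\nabla f^*=\nabla\psi-\psi\nabla u\in L^2 .
\]
Differentiating~\eqref{eq:limit} at $t>0$, where $P_tf$ is smooth, gives
\begin{equation}\label{eq:pairing}
\int(e^u\nabla f^*)\cdot(e^{-u}\nabla P_tf)=0 .
\end{equation}

To let $t\to0$ we use three standard facts, in which $\mathcal M$ denotes the Hardy--Littlewood maximal operator of $X$.
\begin{enumerate}[i)]
\item If $\mathrm{Ric}\ge-K$, then $\abs{\nabla P_tg}\le e^{Kt}P_t\abs{\nabla g}$ for smooth $g$~\cite[Section~3.2]{bgl}. By density this holds for $g\in W^{1,1}$.
\item The Gaussian upper bound on the heat kernel gives $P_t\abs g\le C\mathcal Mg$ for $0<t\le1$.
\item $\mathcal M$ is bounded on $L^2(w\,dx)$ if $w$ is an $A_2$ weight, meaning that $\sup_B w_B\,(w^{-1})_B<\infty$, where $g_B$ is the average of $g$ over the ball $B$~\cite{muckenhoupt,calderon}.
\end{enumerate}

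The weight $w=e^{-2u}$ is $A_2$. For $d=1$ this holds because $u$ is bounded. For $d=2$, the product $w_B(w^{-1})_B$ is at most the square of the average of $e^{2\abs{u-u_B}}$ over $B$. Small balls are uniformly bi-Lipschitz to Euclidean discs, and the Dirichlet integral is scale invariant. Trudinger's inequality on the unit disc therefore bounds this average in terms of $\norm{\nabla u}_{L^2}$. For balls with radius bounded below it suffices that $e^{2\abs u}\in L^1$.

Since $\abs{\nabla f}\in L^2(w\,dx)$, facts i)--iii) show that $e^{-u}\nabla P_tf$ is bounded in $L^2$ for $0<t\le1$. For a smooth vector field $Y$ we have $\int Y\cdot\nabla P_tf\to\int Y\cdot\nabla f$ as $t\to0$, and the fields $e^uY$ are dense in $L^2$. Thus $e^{-u}\nabla P_tf\to e^{-u}\nabla f$ weakly in $L^2$, and~\eqref{eq:pairing} becomes
\[
\int(\nabla\psi-\psi\nabla u)\cdot(\nabla\psi+\psi\nabla u)=0 .
\]
By~\eqref{eq:H1}, the fields $\psi\nabla u_n$ have the same $L^2$ norm as their weak limit. Hence $u_n\to u$ strongly in $H^1$.

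\medskip\noindent\emph{Step 3: a bound in $H^2$.} We have
\[
e^{\mp u_n}\Delta(\psi e^{\pm u_n})=\big(\Delta\psi+\psi\abs{\nabla u_n}^2\big)\pm\big(\psi\Delta u_n+2\nabla\psi\cdot\nabla u_n\big).
\]
The third identity in~\eqref{eq:orth} says that the two brackets have the same $L^2$ norm. With Step~1 and elliptic regularity this gives
\begin{equation}\label{eq:H2}
\norm{u_n}_{H^2}\le C\big(1+\norm{\nabla u_n}_{L^4}^2\big).
\end{equation}
Given $\eps>0$, choose a smooth $g$ with $\norm{u-g}_{H^1}<\eps$. By Step~2, $\norm{u_n-g}_{H^1}<\eps$ for large $n$. Apply Ladyzhenskaya's inequality $\norm{\nabla h}_{L^4}^2\le C\norm h_{H^1}\norm h_{H^2}$, valid for $d\le2$, to $h=u_n-g$. We obtain
\[
\norm{\nabla u_n}_{L^4}^2\le C\eps\norm{u_n}_{H^2}+C_\eps ,
\]
with $C$ independent of $\eps$. For small $\eps$, \eqref{eq:H2} then bounds $u_n$ in $H^2$, hence in $L^\infty$. Since $c_n^{-1}=\int\psi e^{u_n}$, the factors $\eta_n,\eta_n^*$ are bounded in $H^2$, bounded above, and bounded away from zero.

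\medskip\noindent\emph{Step 4: higher derivatives.} Let $k=2l\ge4$ and $N=\norm{\eta_n}_{H^k}+\norm{\eta_n^*}_{H^k}$. Apply~\eqref{eq:coercive}, for the subspace $E_n$, to the function $\Delta^l\eta_n+\Delta^l\eta_n^*$. Together with the Leibniz rule for $\Delta^l(\eta_n\eta_n^*)=\Delta^l\rho$, this gives
\begin{align*}
N&\le C+C\norm{\eta_n^*\Delta^l\eta_n+\eta_n\Delta^l\eta_n^*}_{L^2}\\
&\le C+C\sum_{i=1}^{k-1}\norm{\nabla^i\eta_n}_{L^4}\norm{\nabla^{k-i}\eta_n^*}_{L^4}.
\end{align*}
By the embedding $H^{1/2}\subset L^4$, interpolation between $H^{3/2}$ and $H^k$, and Step~3,
\[
\norm{\nabla^i\eta_n}_{L^4}\le C\norm{\eta_n}_{H^{i+1/2}}\le CN^{(i-1)/(k-3/2)},
\]
and likewise for $\eta_n^*$. Therefore $N\le C+CN^{(k-2)/(k-3/2)}$. The exponent is less than $1$, so $N$ is bounded.

A subsequence of $(\eta_n,\eta_n^*)$ thus converges in $C^\infty$ to positive functions $(\eta,\eta^*)$ with product $\rho$. We have $\eta\in1+E$ because $E$ is closed. The function $\eta^*$ has mean one and is orthogonal to every $E_n$, so $\eta^*\in1+E^\perp$.
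\end{proof}

\subsection{Classification}

\begin{proof}[Proof of Theorem~\ref{th:classification}]
Write $A=-\Delta$, acting on $C^\infty_\circ$.

\medskip\noindent\emph{Step 1: the Hessian.} Equation~\eqref{eq:E} at $\rho=1$ gives $\delta V(1)=0$. Define $Rh=\frac{d}{ds}\big|_{s=0}\delta V(1+sh)$. This is a linear operator on $C^\infty_\circ$. It is symmetric, because $\int f\,Rh=D^2V(1)(f,h)$.

The terms of order $s^2$ in~\eqref{eq:E} at $\rho=1+sh$ give $\int\abs{\nabla Rh}^2=\int\abs{\nabla h}^2$. By polarization $RAR=A$, so $(RA)^2=A^2$. Hence $RA$ commutes with $A^2$ and preserves its eigenspaces, which are those of $A$. It follows that $R$ preserves each eigenspace of $A$ and is a symmetric involution on it.

Let $E$ be the closed span of the eigenfunctions $\varphi$ with $R\varphi=-\varphi$. Then $R=\Pi^\perp-\Pi$ on eigenfunctions, and by symmetry on all of $C^\infty_\circ$.

\medskip\noindent\emph{Step 2: the higher derivatives.} We do not yet know that $E$ is admissible. However, Lemma~\ref{lem:local} at $\rho_0=1$ defines $V_E$ in an $H^k$ neighborhood of $1$. The difference $W=V-V_E$ vanishes at $1$ together with its first two derivatives. We claim that all its derivatives vanish there.

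Otherwise, let $n\ge3$ be the least integer for which the symmetric $n$-linear form $Q=D^nW(1)$ on $C^\infty_\circ$ is nonzero. We have
\[
Q(f,h_2,\dots,h_n)=\int f\;D^{n-1}(\delta W)(1)(h_2,\dots,h_n).
\]
So $Q$ is $L^2$-continuous in its first argument, and by symmetry in each argument separately. By minimality of $n$, in $C^1(X)$ we have
\[
\delta W(1+sh)=\frac{s^{n-1}}{(n-1)!}\,q+O(s^n),\qquad\text{where }\int fq=Q(f,h,\dots,h).
\]
Subtracting the equations~\eqref{eq:E} for $V$ and $V_E$ gives
\[
\int\rho\,\nabla\delta W\cdot\nabla(\delta V+\delta V_E)=0 .
\]
At $\rho=1+sh$ the coefficient of $s^n$ yields $\int\nabla q\cdot\nabla Rh=0$, that is, $Q(ARh,h,\dots,h)=0$. Polarize this identity and evaluate it on eigenfunctions with $A\varphi_i=\mu_i\varphi_i$ and $R\varphi_i=\eps_i\varphi_i$, where $\eps_i=\pm1$. The result is
\begin{equation}\label{eq:resonance}
\Big(\sum_{i=1}^n\eps_i\mu_i\Big)\,Q(\varphi_1,\dots,\varphi_n)=0 .
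\end{equation}

Suppose first that $X$ is nonresonant. The spectrum is simple, so equal eigenvalues carry equal signs, and the sum in~\eqref{eq:resonance} never vanishes. Thus $Q$ vanishes on all tuples from an orthonormal basis. Using continuity in one argument at a time, we get $Q=0$, a contradiction.

Suppose instead that $\calS\pm V$ are convex. By~\eqref{eq:resonance} and separate continuity, $Q$ vanishes when all its arguments lie in $E$, and when they all lie in $E^\perp$. Fix smooth $\alpha\in E$ and $\beta\in E^\perp$. For small $y,z$ put
\[
\rho_{yz}=(1+y\alpha)(1+z\beta),\qquad w(y,z)=W(\rho_{yz}).
\]
This product is the $E$-factorization of $\rho_{yz}$. Consequently
\begin{align*}
(\calS+V)(\rho_{yz})&=2\int\rho_{yz}\ln(1+z\beta)+w(y,z),\\
(\calS-V)(\rho_{yz})&=2\int\rho_{yz}\ln(1+y\alpha)-w(y,z).
\end{align*}
Since $\rho_{yz}$ is affine in each of $y$ and $z$, the first line shows that $w$ is convex in $y$, and the second that it is concave in $z$. Both properties pass to the polynomial
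\[
p(y,z)=n!\lim_{s\downarrow0}s^{-n}w(sy,sz)=Q(y\alpha+z\beta,\dots,y\alpha+z\beta).
\]
Write $p=\sum_jc_jy^jz^{n-j}$. We know that $c_0=c_n=0$. The inequality
\[
0\le\partial_y^2p(1,z)=(n-1)(n-2)\,c_{n-1}z+O(z^2)
\]
holds for both signs of $z$, so $c_{n-1}=0$. In the same way $\partial_z^2p(y,1)\le0$ gives $c_1=0$.

Now $p(\cdot,z)$ is convex and vanishes at $0$ together with its derivative, so $p\ge0$. Likewise $p(y,\cdot)$ is concave and vanishes at $0$ together with its derivative, so $p\le0$. Hence $Q(h,\dots,h)=0$ for every $h=\alpha+\beta$ in $C^\infty_\circ$. This is again a contradiction, and the claim is proved.

\medskip\noindent\emph{Step 3: continuation.} Let $\rho\in\Pinf$ and $\rho_s=1+s(\rho-1)$. The smooth positive functions
\[
f_s=\sqrt{\rho_s}\,e^{-\delta V(\rho_s)/2},\qquad f_s^*=\sqrt{\rho_s}\,e^{\delta V(\rho_s)/2}
\]
depend analytically on $s\in[0,1]$ in $C^0(X)$. By Step~2 and analyticity, $\delta V(\rho_s)=\delta V_E(\rho_s)$ for small $s$. For such $s$, the functions $f_s$ and $f_s^*$ are constant multiples of the factors of $\rho_s$. Therefore
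\[
\int f_s\,\beta=0\quad(\beta\in E^\perp),\qquad\int f_s^*\,\alpha=0\quad(\alpha\in E).
\]
By analyticity these identities persist up to $s=1$.

Thus $f_1\in m+E$ and $f_1^*\in m^*+E^\perp$ for positive constants $m,m^*$, and $mm^*=\int f_1f_1^*=1$. So $(f_1/m,\,f_1^*/m^*)$ is a smooth $E$-factorization of $\rho$. This shows that $E$ is admissible and that $\delta V=\delta V_E$ on $\Pinf$. As both potentials vanish at $1$, we conclude that $V=V_E$. Uniqueness of $E$ is part of Prop.~\ref{prop:VE}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
We use three known results on a closed connected manifold of dimension at least two.
\begin{enumerate}[i)]
\item Every finite strictly increasing sequence of positive numbers is the beginning of the nonzero spectrum of some metric~\cite{cdv}.
\item Smooth paths of metrics along which the spectrum stays simple are dense among smooth paths~\cite{uhlenbeck}, \cite[Theorem~1.4]{gk}.
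\item For a residual set of metrics, the spectrum is simple and all nonconstant eigenfunctions are Morse~\cite{uhlenbeck}. This is stated there for $C^k$ metrics with $k$ large. It passes to smooth metrics because the property is open for each finite part of the spectrum.
\end{enumerate}

We first check that nonresonance is generic, following the method used for Euclidean domains in~\cite{ps}. Fix integers $n_1,\dots,n_N$, not all zero. The set $\mathcal U$ of metrics with $\sum n_i\lambda_i\ne0$ is open, and it is nonempty by i). By ii), any nonempty open set of metrics can be joined to $\mathcal U$ by a path along which $\lambda_1<\dots<\lambda_{N+1}$. A Bernstein approximation of high degree has the same endpoints and the same property, and is polynomial in the parameter.

Along this polynomial path the simple eigenvalues are analytic. So $\sum n_i\lambda_i$ is analytic and not identically zero, and the path meets $\mathcal U$ arbitrarily close to its starting point. Thus $\mathcal U$ is dense. Intersecting over all integer vectors shows that nonresonant metrics are residual.

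Part a) now follows from Theorem~\ref{th:classification}. For simple spectrum the invariant subspaces correspond to the subsets of $\{\lambda_1,\lambda_2,\dots\}$, so b) follows from Theorem~\ref{th:factorization} and Prop.~\ref{prop:VE}. For c), the index of the Hessian of $V_E$ at $1$ is $\dim E$. If $0<\dim E<\infty$, then $E$ contains a Morse function by iii), so it is not admissible by Theorem~\ref{th:factorization}.
\end{proof}

\end{document}
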